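# The Goldstein Hierarchy Stops at Second Order: Lower Bounds for Nonconvex Minimization and Nonconvex–Strongly-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein's relaxation gives first-order stationary points of Lipschitz functions, and second-order stationary points of functions with a Lipschitz gradient, in polynomially many oracle calls. We prove that this pattern fails at every higher order. For a function on $\mathbb R^n$ with an $L$-Lipschitz $(p-1)$-th derivative and initial gap $\Delta$, we define order-$p$ stationarity through a Taylor model. Its lower derivatives are exact, and its $p$-th derivative is convexified over a $\delta$-ball. Let $p\ge3$, and let the tolerance be at most $c_p\min\{L,\Delta\delta^{-p}\}$, where $c_p>0$ depends only on $p$. Then every randomized algorithm with a local oracle needs $e^{\Omega(n)}$ calls if $p$ is odd and $e^{\Omega(\sqrt n)}$ calls if $p$ is even. For $p=3$, the case of a Lipschitz Hessian, the problem is also NP-hard at inverse-polynomial tolerance. The hard functions have a saddle around which the $p$-th derivative is uniformly negative in one fixed direction. The bounds carry over to nonconvex–strongly-concave minimax problems with condition number one.

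## 1 Introduction

This paper concerns the nonconvex–strongly-concave (NC–SC) minimax problem

$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

in which $f(x,\cdot)$ is strongly concave. It contains ordinary nonconvex minimization as a special case. Since $P$ cannot be minimized globally at reasonable cost, one asks which optimality conditions can be reached under a given amount of smoothness.

Classical methods need a Lipschitz $p$-th derivative to reach stationarity of order $p$. This is how first-order points (Lin et al., 2020) and second-order points (Nesterov & Polyak, 2006; Luo et al., 2022) are found. Second-order points still include degenerate saddles, such as the origin for $t\mapsto t^3$. Anandkumar & Ge (2016) escape such saddles in polynomial time when both the Hessian and the third derivative are Lipschitz.

The relaxation of Goldstein (1977) saves one order of smoothness. It replaces the top derivative by the convex hull of its values over a small ball. For Lipschitz functions, the resulting first-order condition is tractable in minimization (Zhang et al., 2020; Lin et al., 2022) and in minimax problems (Shi & Luo, 2026). For functions with a Lipschitz gradient, the second-order condition was studied by Guan & So (2026a) and Lei et al. (2026). Anonymous (2027), the starting point of this work, obtained a polynomial bound for that condition in (1.1) and arranged the known guarantees into a hierarchy indexed by smoothness. The next level of that hierarchy raises the following question:

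> *Does the Goldstein relaxation always save one order of smoothness? In particular, is a Lipschitz Hessian enough to escape degenerate saddles?*

We show that the answer is negative at every order $p\ge3$.

- **Strict saddles can be hard to leave.** Suppose that all derivatives of order below $p$ vanish at the origin, and that the $p$-th derivative along one fixed direction is at most $-\varepsilon$ everywhere else. If $\varepsilon/L$ is a small constant, finding any lower point from derivatives of order below $p$ can take superpolynomially many calls (Theorem 4.1).
- **The oracle complexity is polynomial exactly when $p\le2$.** This holds for the stationarity notion of Definition 2.2. The lower bound allows randomization and any local oracle (Theorem 4.2 and Corollary 4.1).
- **Order three is also computationally hard.** With a Lipschitz Hessian, the problem is NP-hard at inverse-polynomial tolerance (Theorem 4.4).

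Table 1: Smoothness and the cost of stationarity.

| Result | Lipschitz derivative | Stationarity | Cost |
|---|---|---|---|
| Lin et al. (2022); Shi & Luo (2026) | order 0 | Goldstein, order 1 | polynomial |
| Guan & So (2026a); Anonymous (2027) | order 1 | Goldstein, order 2 | polynomial |
| Anandkumar & Ge (2016) | orders 2 and 3 | classical, order 3 | polynomial |
| **Theorems 4.2 and 4.4** | order 2 | Goldstein, order 3 | $e^{\Omega(n)}$ calls\*; NP-hard† |
| **Theorem 4.2**, odd $p\ge5$ | order $p-1$ | Goldstein, order $p$ | $e^{\Omega(n)}$ calls\* |
| **Theorem 4.2**, even $p\ge4$ | order $p-1$ | Goldstein, order $p$ | $e^{\Omega(\sqrt n)}$ calls\* |

\* For $\varepsilon\le c_p\min\{L,\Delta\delta^{-p}\}$. † For inverse-polynomial $\varepsilon$.

The closest hardness results concern obstacles that randomization or the relaxation itself removes. Guan & So (2026b) give a lower bound linear in $n$ at order two. Kornowski (2026) and Ding & Yuan (2026) give exponential bounds at order one. All three treat deterministic algorithms. Kornowski & Shamir (2022) allow randomization, but their target is proximity to a point with a small subgradient, which is stronger than the Goldstein condition. The obstacle found here survives both randomization and the relaxation.

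Our proofs use the classical device of hiding a well in an unknown place (Nemirovski & Yudin, 1983). A hidden well alone is not enough. The Goldstein test accepts a direction as soon as one point of the ball has a favorable derivative along it. We therefore need the $p$-th derivative along the hidden direction to be negative at every point of the ball, including all points that the algorithm sees.

## 2 Preliminaries

**Notation.** Vectors carry the Euclidean norm and tensors the induced operator norm. We write $\mathbb B^n$ and $\mathbb S^n$ for the unit ball and sphere of $\mathbb R^n$, and $T[s]^p:=T[s,\dots,s]$. A function $\phi$ is *$p$-homogeneous* if $\phi(tz)=t^p\phi(z)$ for $t\ge0$. A *form* is a homogeneous polynomial. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. We fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

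### 2.1 Higher-Order Stationary Points

Let $\mathcal F_p(L,\Delta)$ consist of the functions $h\in C^{p-1}(\mathbb R^n)$ such that $\nabla^{p-1}h$ is $L$-Lipschitz and $h(0)-\inf h\le\Delta$. For such $h$, the derivative $\nabla^ph$ exists almost everywhere.

**Definition 2.1.** The Clarke derivative $\partial^p_Ch(x)$ is the convex hull of all limits of $\nabla^ph(x_i)$ with $x_i\to x$. The Goldstein derivative is the compact convex set

$$\partial^p_\delta h(x):=\operatorname{conv}\bigcup_{x'\in x+\delta\mathbb B^n}\partial^p_Ch(x').$$

The Goldstein model of $h$ at $x$ is

$$\mathcal M_x(s):=\sum_{j=1}^{p-1}\frac{\nabla^jh(x)[s]^j}{j!}+\max_{T\in\partial^p_\delta h(x)}\frac{T[s]^p}{p!}.$$

The next bound is a form of the generalized Taylor formula of Luc (1995).

**Lemma 2.1.** *If $h\in\mathcal F_p(L,\Delta)$ and $\|s\|\le\delta$, then $h(x+s)-h(x)\le\mathcal M_x(s)$.*

We combine this model with the criticality measure that Cartis et al. (2020) use for smooth functions.

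**Definition 2.2.** A point $x$ is *$(\varepsilon,\delta)$-Goldstein stationary of order $p$* if there is an $r\in(0,\delta]$ such that $\mathcal M_x(s)\ge-\varepsilon r^p$ whenever $\|s\|\le r$.

The definition is permissive, which strengthens our lower bounds: the tensor may depend on $s$, and $r$ may be arbitrarily small. By Lemma 2.1, every local minimizer qualifies.

For $p=1$, the condition is exactly $\operatorname{dist}(0,\partial^1_\delta h(x))\le\varepsilon$. For $p=2$, it follows from the condition used by Guan & So (2026a) and Anonymous (2027), with tolerances

$$\|\nabla h(x)\|\le\varepsilon\delta/2,\qquad\min_{d\in\mathbb S^n}\max_{T\in\partial^2_\delta h(x)}T[d]^2\ge-\varepsilon.\tag{2.1}$$

### 2.2 Oracles and Upper Bounds

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. It may, for example, return all existing derivatives and the whole set $\partial^p_Ch(x)$. Algorithms may be adaptive and randomized, and may output a point that they have not queried.

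**Theorem 2.1** (Lin et al., 2022; Guan & So, 2026a). *There are randomized algorithms that use a number of calls polynomial in $n,L,\Delta,1/\varepsilon,1/\delta$ and, with probability at least $1/2$, find:*

1. *a point with $\operatorname{dist}(0,\partial^1_\delta h(x))\le\varepsilon$, from values of $h\in\mathcal F_1(L,\Delta)$;*
2. *a point satisfying (2.1), from gradients of $h\in\mathcal F_2(L,\Delta)$.*

Two standard arguments apply at every order.

**Proposition 2.1.** *Let $h\in\mathcal F_p(L,\Delta)$. A point satisfying Definition 2.2 can be found deterministically:*

1. *with $O\big((1+\Delta\varepsilon^{-1}\delta^{-p})(1+2(4L/\varepsilon)^{1/p})^n\big)$ evaluations of $h,\dots,\nabla^{p-1}h$;*
2. *with $1+2\Delta\varepsilon^{-1}r^{-p}$ evaluations of $h,\dots,\nabla^ph$, if $h\in C^p$ and $\nabla^ph$ changes by at most $\varepsilon/2$ over distances up to a known $r\le\delta$.*

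By part 2, any known modulus of continuity of $\nabla^ph$ makes the oracle complexity independent of $n$. Our lower bounds are thus caused by the missing continuity. The proofs are in Appendix A.

## 3 Construction Framework

Throughout, $p\ge3$ and $n\ge3$. We first describe a saddle whose stationary points are all confined to a prescribed set.

**Definition 3.1.** Let $g\in C^{p-1}(\mathbb R^n)$ be $C^p$ away from a point $o$, and put $\rho(x):=\min\{\|x-o\|,1\}$. For $\gamma\in(0,1]$, we call $g$ a *$\gamma$-trap with exit set $\mathcal E$* if, for some $u\in\mathbb S^n$:

- **(T1)** $\|\nabla^jg(x)\|\le\rho(x)^{p-j}$ for $x\ne o$ and $1\le j\le p$;
- **(T2)** $\nabla^pg(x)[u]^p\le-p!\,\gamma$ for $0<\|x-o\|<2$;
- **(T3)** $\|\nabla g(x)\|\ge\gamma\rho(x)^{p-1}$ for $x\notin\mathcal E$.

**Lemma 3.1.** *If $\varepsilon\le(\gamma/4)^{p+2}$, every $(\varepsilon,1)$-Goldstein stationary point of order $p$ of a $\gamma$-trap lies in its exit set.*

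We build traps from random homogeneous functions.

**Definition 3.2.** Let $\gamma\in(0,1]$. A *$(\gamma,\pi)$-hidden family* consists of a fixed function $\phi_0$ and a random triple $(\phi,u,\mathcal K)$, where $u\in\mathbb S^n$ and $\mathcal K$ is a closed cone, such that:

- **(H1)** $\phi_0$ and $\phi$ are $p$-homogeneous and smooth away from $0$, and their derivatives of orders $0,\dots,p$ are bounded by $C$ on $\mathbb S^n$;
- **(H2)** $\nabla^p\phi(z)[u]^p\le-p!\,\gamma$ for all $z\ne0$;
- **(H3)** $\phi=\phi_0$ outside $\mathcal K$, and $\phi_0(z)\ge\gamma\|z\|^p$ for all $z$;
- **(H4)** $\mathbb P\{z\in\mathcal K\}\le\pi$ for each fixed $z\ne0$.

For small $\pi$, these conditions make $\mathbb E_u\nabla^p\phi_0[u]^p$ negative everywhere, although $\phi_0$ has a strict minimum at $0$. For $p\le2$, the maximum principle forbids this. Differential operators of higher order need not obey that principle, which explains the threshold.

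For odd orders, the key fact is that the convex hull relaxes nothing on a large class of functions.

**Lemma 3.2.** *Let $p$ be odd. There is an $\eta_p>0$ with the following property. Let $q$ be any form of degree $p$. Let $\psi$ be $p$-homogeneous and smooth away from $0$, with $\|\nabla^p\psi\|,\|\nabla^{p+1}\psi\|\le\eta_p$ on $\mathbb S^n$. Then $\phi(z):=\|z\|^p+q(z)+\psi(z)$ satisfies*

$$\max_{z\ne0}\nabla^p\phi(z)[u]^p=p!\,\phi(u)\qquad\text{for all }u\in\mathbb S^n.$$

Hence the Goldstein model of $\phi$ at the origin is $\phi$ itself. For $p=1$, such a function is convex. For $p\ge3$, a form can attain its minimum over $\mathbb S^n$ on an $(n-2)$-dimensional sphere, and $\psi$ can single out any point of that sphere.

**Proposition 3.1.** *For odd $p\ge3$ and $\theta\in(0,1/5]$, there is a hidden family with $\gamma=c\,\theta^{p+1}$ and $\pi=(5\theta/2)^{n-2}$.*

For even $p$, the function $\|z\|^p$ is a polynomial and Lemma 3.2 is unavailable. We use rank-one directions in a space of matrices instead.

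**Proposition 3.2.** *For even $p\ge4$, there is a hidden family with $\gamma=1/16$ and $\pi=2e^{-c\sqrt n}$.*

A homogeneous function satisfying (H2) is unbounded below. A local oracle could also reveal it entirely in one query at the origin. Construction 1 removes both defects.

Fix nondecreasing $C^p$ piecewise polynomials $\chi_1,\chi_2$ with rational coefficients. We require $\chi_1(t)=t^p$ on $[0,4]$, $\chi_1$ constant on $[5,\infty)$, $\chi_2=0$ on $[0,3]$, and $\chi_2'=1$ on $[4,\infty)$.

> **Construction 1: A random trap**
>
> **Input:** a hidden family, a small $\eta>0$, and a constant $C_0$.
>
> 1. Draw $(\phi,u,\mathcal K)$. Set $\bar\phi(z):=\chi_1(\|z\|)\,\phi(z/\|z\|)+\chi_2(\|z\|)$ and $\bar\phi(0):=0$.
> 2. Independently draw $v_k\sim\mathrm{Unif}(\eta8^{-k}\mathbb B^n)$ for $k\ge0$. Set $o_k:=\sum_{i<k}v_i$ and $o:=\lim_k o_k$.
> 3. Set $\Phi(x):=x-\sum_{k\ge0}\zeta\big(64^k\|x-o_k\|^2\big)v_k$.
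>
> **Return** $g:=C_0^{-1}\,\bar\phi\circ\Phi$ and $\mathcal E:=\Phi^{-1}(\mathcal K)$.

**Proposition 3.3.** *For $\eta=c\gamma$ and a suitable $C_0$ depending only on $p$, the function $g$ belongs to $\mathcal F_p(1,1)$ and is a $c\gamma$-trap with exit set $\mathcal E$. An algorithm making $N$ calls to a local oracle for $g$ outputs a point of $\mathcal E$ with probability at most $(N+1)\pi$.*

The proofs are in Appendices B–E.

## 4 Complexity Results

### 4.1 Escaping a Strict Saddle

The first result does not depend on any definition of approximate stationarity.

**Theorem 4.1.** *Let $p,n\ge3$ and $L/\varepsilon\ge C$. Consider a randomized algorithm making $N$ evaluations of $h,\dots,\nabla^{p-1}h$. There are a $p$-homogeneous $h$ with $L$-Lipschitz $\nabla^{p-1}h$ and a vector $u\in\mathbb S^n$ such that*

$$\nabla^ph(x)[u]^p\le-\varepsilon\qquad\text{for all }x\ne0,$$

*but the algorithm outputs a point with $h(x)<h(0)$ with probability at most $(N+1)\pi$. Here $\pi=(C\varepsilon/L)^{(n-2)/(p+1)}$ for odd $p$, and $\pi=2e^{-c\sqrt n}$ for even $p$.*

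### 4.2 Oracle Complexity

**Theorem 4.2.** *Let $p,n\ge3$, and suppose that $Q:=\min\{L,\Delta\delta^{-p}\}/\varepsilon\ge C$. For every randomized algorithm making $N$ calls to a local oracle, there is an $h\in\mathcal F_p(L,\Delta)$ on which the output is $(\varepsilon,\delta)$-Goldstein stationary of order $p$ with probability at most*

$$(N+1)\cdot\begin{cases}(C/Q)^{\frac{n-2}{(p+1)(p+2)}},&p\text{ odd},\\[2pt]2e^{-c\sqrt n},&p\text{ even}.\end{cases}$$

*Proof sketch.* We rescale the trap of Construction 1. Lemma 3.1 confines its stationary points to the exit set, and Proposition 3.3 bounds the probability of reaching that set. Full proofs of both theorems are in Appendix F.

**Corollary 4.1.** *The following hold.*

1. *Points satisfying Definition 2.2 can be found on $\mathcal F_p(L,\Delta)$ with probability $1/2$, using a number of local oracle calls polynomial in $n,L,\Delta,1/\varepsilon,1/\delta$, if and only if $p\le2$.*
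2. *Theorem 4.2 holds for the primal function of (1.1), with a local oracle for $f$. It holds even if $m=1$, $\nabla^{p-1}f$ is $L$-Lipschitz, and, for some $\ell>0$, $\nabla f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is $\ell$-strongly concave.*

For odd $p\ge3$, $\Delta=L\delta^p$ and large $L/\varepsilon$, Theorem 4.2 and Proposition 2.1 give the complexity $(L/\varepsilon)^{\Theta(n)}$. Up to the constant in the exponent, grid search is then optimal.

### 4.3 The Lipschitz Hessian Case

At order three, one may prefer a separate tolerance for each derivative. Let $S(x)$ be the span of the eigenvectors of $\nabla^2h(x)$ with eigenvalues at most $\varepsilon_2$. The direct analogue of (2.1) is

$$\|\nabla h(x)\|\le\varepsilon_1,\quad\nabla^2h(x)\succeq-\varepsilon_2I,\quad\max_{T\in\partial^3_\delta h(x)}T[d]^3\ge-\varepsilon_3\ \text{ for all }d\in S(x)\cap\mathbb S^n.\tag{4.1}$$

**Theorem 4.3.** *Suppose that $n\ge3$, $\varepsilon_3\le cL$, $\varepsilon_1\le c\,\varepsilon_2^2/\varepsilon_3$, and $\Delta\ge C\varepsilon_3(\delta+\varepsilon_2/\varepsilon_3)^3$. For every randomized algorithm making $N$ calls to a local oracle, there is an $h\in\mathcal F_3(L,\Delta)$ on which the output satisfies (4.1) with probability at most $(N+1)2^{-(n-2)}$.*

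Up to its constant, the restriction on $\varepsilon_1$ is needed for (4.1) to be useful. If $\varepsilon_1\ge\varepsilon_2^2/(3\varepsilon_3)$, then (4.1) accepts the point $t=\varepsilon_2/(3\varepsilon_3)$ of the monotone function $\varepsilon_3t^3$.

Knowing a formula for the function does not remove the difficulty.

**Theorem 4.4.** *Finding a rational $(cn^{-10},1)$-Goldstein stationary point of order three of an explicitly given $h\in\mathcal F_3(1,1)$ is NP-hard. This holds even if $\nabla h$ is Lipschitz and, on $3\mathbb B^n$, the function $h$ is a cubic form plus a multiple of $\|x\|^3$.*

Both proofs are in Appendix G.

## 5 Conclusion

For the stationarity notion of Definition 2.2, convexifying the top derivative gives polynomial oracle complexity at orders one and two only. The recent second-order guarantees for minimization and NC–SC problems therefore have no analogue of this form at higher orders.

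Two quantitative gaps remain. For odd $p$, the constants in our upper and lower exponents differ. For even $p$, we do not know whether $\sqrt n$ can be replaced by $n$. Our results also leave room for weaker conditions that average the lower derivatives as well. Theorem 4.1 shows that no such condition can lead to an efficient method, based on those derivatives, that descends from every strict saddle.

## A Proofs of the Preliminary Results

### A.1 Proof of Lemma 2.1

Let $\|s\|<\delta$, and mollify $h$ at a radius smaller than $\delta-\|s\|$. On the segment $[x,x+s]$, the $p$-th derivative of the mollified function is an average of elements of $\partial^p_\delta h(x)$, so it lies in that set. Apply Taylor's theorem and let the radius tend to zero. The case $\|s\|=\delta$ follows by continuity. □

### A.2 Proof of Proposition 2.1

(1) Put $\theta=(\varepsilon/(4L))^{1/p}$. At the current point $x$, query a $\theta\delta$-net of $x+\delta\mathbb B^n$ with at most $(1+2/\theta)^n$ points. The Taylor polynomials of degree $p-1$ at these points determine $h$ on the ball to within $\varepsilon\delta^p/4$. They yield a point $x^+$ whose value is within $\varepsilon\delta^p/2$ of the minimum over the ball.

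If $h(x^+)\le h(x)-\varepsilon\delta^p/2$, move to $x^+$. This happens at most $2\Delta\varepsilon^{-1}\delta^{-p}$ times. Otherwise $h\ge h(x)-\varepsilon\delta^p$ on the ball, and Lemma 2.1 shows that $x$ satisfies Definition 2.2 with $r=\delta$.

(2) Minimize $\sum_{j=1}^p\nabla^jh(x)[s]^j/j!$ over $\|s\|\le r$. This polynomial is at most $\mathcal M_x(s)$. If its minimum is at least $-\varepsilon r^p$, then $x$ is stationary. Otherwise, the minimizing step decreases $h$ by at least $\varepsilon r^p/2$. □

## B Proof of Lemma 3.1

By (T1), the derivatives of orders $1,\dots,p-1$ vanish at $o$, and $\nabla^{p-1}g$ is $1$-Lipschitz. Hence all Goldstein tensors have norm at most $1$. If $\nabla^pg(o)$ exists, it also satisfies the inequality in (T2), by the mean value theorem along $o+tu$. Therefore

$$T[u]^p\le-p!\,\gamma\quad\text{whenever }\|x-o\|<1,\ \delta\le1,\ T\in\partial^p_\delta g(x).\tag{B.1}$$

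Fix $x\notin\mathcal E$ and $r\in(0,1]$. Write $\rho=\rho(x)$ and $\lambda=\gamma/4$. We distinguish two cases.

(1) If $\rho\le\lambda r$, then (T1) and (B.1) give

$$\mathcal M_x(ru)\le\sum_{j=1}^{p-1}\frac{\rho^{p-j}r^j}{j!}-\gamma r^p\le(2\lambda-\gamma)r^p=-2\lambda r^p.$$

(2) If $\rho>\lambda r$, put $\tau=\lambda^2r\le\lambda\rho$ and $s=-\tau\nabla g(x)/\|\nabla g(x)\|$. By (T1) and (T3),

$$\mathcal M_x(s)\le-\gamma\rho^{p-1}\tau+\sum_{j=2}^p\frac{\rho^{p-j}\tau^j}{j!}\le-(\gamma-\lambda)\rho^{p-1}\tau\le-3\lambda^{p+2}r^p.$$

In both cases the model falls below $-\varepsilon r^p$ within radius $r$. Since $r$ was arbitrary, $x$ is not stationary. □

## C Odd Orders

### C.1 Proof of Lemma 3.2

The tensor $\nabla^p\phi$ is $0$-homogeneous, so we may take $z\in\mathbb S^n$. Let $\vartheta$ be the angle between $z$ and $u$. Homogeneity gives $\nabla^p\phi(u)[u]^p=p!\,\phi(u)$. It remains to prove the upper bound, and we treat the three terms of $\phi$ separately.

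*The norm.* Put $F(t)=(1+t^2)^{p/2}$. Repeated differentiation gives

$$F^{(p+1)}(t)=G(t)(1+t^2)^{-(p+2)/2}$$

for a polynomial $G$. For $t>1$, we have $F(t)=\sum_{k\ge0}\binom{p/2}{k}t^{p-2k}$. Since $p$ is odd, this is a polynomial of degree $p$ plus a series starting at $t^{-1}$. Thus $F^{(p+1)}(t)=O(t^{-p-2})$, so $G$ is bounded as $t\to\infty$ and is therefore constant. The odd function $F^{(p)}$ tends to $p!$ at $+\infty$, so this constant is positive.

If $z\ne\pm u$, rescale $z$ so that its component orthogonal to $u$ has length one. Its component along $u$ is then $\cot\vartheta$, and

$$p!-\nabla^p(\|\cdot\|^p)(z)[u]^p=\int_{\cot\vartheta}^\infty F^{(p+1)}(t)\,dt=G\int_0^\vartheta\sin^p\alpha\,d\alpha\ge c_1\vartheta^{p+1}.\tag{C.1}$$

Here $c_1>0$ depends only on $p$. Continuity extends the bound to $z=\pm u$.

*The form.* We have $\nabla^pq(z)[u]^p=p!\,q(u)$ for all $z$.

*The perturbation.* Euler's identity gives $\nabla^p\psi(z)[z]^{p-j}[w]^j=(p-j)!\,\nabla^j\psi(z)[w]^j$. Expanding $u=z+(u-z)$, we obtain

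$$\frac{\nabla^p\psi(z)[u]^p}{p!}=\sum_{j=0}^p\frac{\nabla^j\psi(z)[u-z]^j}{j!}.$$

The right-hand side is the Taylor polynomial of $\psi$ at $z$, evaluated at $u$. If $\vartheta\le1$, every point of the segment $[z,u]$ has norm at least $1/2$, so $\|\nabla^{p+1}\psi\|\le2\eta_p$ there. As $\|u-z\|\le\vartheta$, Taylor's theorem yields

$$\big|\nabla^p\psi(z)[u]^p-p!\,\psi(u)\big|\le2\eta_p\vartheta^{p+1}.\tag{C.2}$$

If $\vartheta>1$, then (C.2) holds because $p!\,\psi(u)=\nabla^p\psi(u)[u]^p$ and $\|\nabla^p\psi\|\le\eta_p$.

With $\eta_p=c_1/2$, adding the three contributions proves the lemma. □

### C.2 Proof of Proposition 3.1

Write $z=(t,w)\in\mathbb R\times\mathbb R^{n-1}$. Since $p-1$ is even, $q(z):=-\beta\,t\|w\|^{p-1}$ is a form. Choose $\beta>0$ so that its minimum on $\mathbb S^n$ is $-1$. The value of $\beta$ depends only on $p$, and the minimum is attained on

$$\mathcal U=\{(t,w):t=p^{-1/2},\ \|w\|^2=1-1/p\}.$$

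The sphere $\mathcal U$ has radius at least $4/5$, so it projects onto a ball of at least that radius in $\mathbb R^{n-2}$. Take a maximal subset of this ball with pairwise distances greater than $2\theta$. By volume, it has at least $(2/(5\theta))^{n-2}$ points. Lift these points to $\mathcal U$, and let $u$ be uniform among the lifts. Define

$$\phi_0(z)=(1+\gamma)\|z\|^p+q(z),\qquad\phi(z)=\phi_0(z)-2\gamma\|z\|^p\,\zeta\Big(\theta^{-2}\Big\|\frac z{\|z\|}-u\Big\|^2\Big).$$

Let $\mathcal K$ be the cone generated by $\{z\in\mathbb S^n:\|z-u\|\le\theta\}$. These cones meet only at $0$, which gives (H4). Condition (H3) follows from $q(z)\ge-\|z\|^p$.

On $\mathbb S^n$, the derivatives of $\psi:=\phi-\|\cdot\|^p-q$ of order at most $p+1$ are bounded by $C\gamma\theta^{-(p+1)}$. Take $\gamma=c\,\theta^{p+1}$ with $c$ small. Then (H1) holds and Lemma 3.2 applies. Since $\phi(u)=-\gamma$, that lemma gives (H2). □

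## D Even Orders: Proof of Proposition 3.2

Let $k=\lfloor\sqrt n\rfloor$. Identify $z\in\mathbb R^n$ isometrically with a pair $(Z,w)$, where $Z$ is a symmetric $k\times k$ matrix and $\|z\|^2=\|Z\|_F^2+\|w\|^2$. For a constant $\nu\in(0,1/25]$ chosen below, set

$$\phi_0(z)=\|z\|^p-\frac32\operatorname{tr}Z^p+\frac{\operatorname{tr}Z^{2p}}{\operatorname{tr}Z^p+\nu\|z\|^p}.$$

The denominator is at least $\nu\|z\|^p$. Also, $|\operatorname{tr}(A_1\cdots A_j)|\le\prod_i\|A_i\|_F$ for $j\ge2$. Hence, once $\nu$ is fixed,

$$\|\nabla^j\phi_0(z)\|\le C\|z\|^{p-j},\qquad0\le j\le p+1.\tag{D.1}$$

**Step 1: Positivity.** Let $\|z\|=1$, $\tau=\operatorname{tr}Z^p\in[0,1]$ and $\sigma=\operatorname{tr}Z^{2p}$. Since $p\ge4$, the spectral norm satisfies $\tau\le\|Z\|^{p-2}\le\|Z\|^{p/2}$. Thus $\tau^4\le\sigma\le\tau^2$, and

$$\phi_0(z)\ge1-\tfrac32\tau+\frac{\tau^4}{\tau+\nu}\ge1-\tfrac32\tau+\tau^3-\nu\ge1-2^{-1/2}-\nu\ge\tfrac14.$$

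**Step 2: Typical rank-one directions.** Draw $a\sim\mathrm{Unif}(\mathbb S^k)$ and put $u=(aa^\top,0)$. First suppose that $\|z\|=1$ and $Za=0$. Then

$$\|z+tu\|^2=1+t^2,\qquad\operatorname{tr}(Z+taa^\top)^j=\operatorname{tr}Z^j+t^j.$$

The first two terms of $\phi_0(z+tu)$ contribute $-1/2$ to the coefficient of $t^p$. Put $D=\tau+\nu$ and $e(t)=(1+t^2)^{p/2}-1$. The third term is $(\sigma+t^{2p})/(D+t^p+\nu e(t))$. Its coefficient of $t^p$ is

$$-\frac\sigma{D^2}+\frac\sigma D\sum_{j=1}^{p/2}\Big(-\frac\nu D\Big)^je_j,$$

where $e_j\ge0$ is the coefficient of $t^p$ in $e(t)^j$. As $\sigma\le D^2$ and $\nu\le D$, this is at most $\nu\sum_je_j$. Fix $\nu$ so that this bound is at most $1/4$. Then $\nabla^p\phi_0(z)[u]^p\le-p!/4$. By homogeneity, the same holds for every $z\ne0$ with $Za=0$.

Let $\Pi$ be the orthogonal projection with kernel $\{z:Za=0\}$. Its range contains $u$, and

$$\|\Pi z\|^2=2\|Za\|^2-(a^\top Za)^2.\tag{D.2}$$

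Compare $z$ with $z-\Pi z$, using (D.1) with $j=p+1$. This gives a constant $\alpha\in(0,1/2]$ such that

$$\nabla^p\phi_0(z)[u]^p\le-p!/8\qquad\text{if }z\ne0\text{ and }\|\Pi z\|\le\alpha\|z\|.\tag{D.3}$$

**Step 3: A hidden correction.** For $\Lambda\ge1$, define the logarithmic cutoff

$$\Theta(z)=\zeta\Big(\frac1\Lambda\log\frac{\alpha\|z\|}{\|\Pi z\|}\Big),$$

with $\Theta=0$ where $\Pi z=0$. It equals $1$ where $\|\Pi z\|\ge\alpha\|z\|>0$. It vanishes outside

$$\mathcal K:=\{z:\|\Pi z\|\ge\alpha e^{-\Lambda}\|z\|\}.$$

For $1\le j\le p$, the chain rule gives $\|\nabla^j\Theta(z)\|\le C\Lambda^{-1}\|\Pi z\|^{-j}$. Put $b(z)=\Theta(z)\langle u,z\rangle^p$. Since $|\langle u,z\rangle|\le\|\Pi z\|$, the Leibniz rule gives $\|\nabla^jb(z)\|\le C\|z\|^{p-j}$ for $j\le p$, and

$$\big|\nabla^pb(z)[u]^p-p!\,\Theta(z)\big|\le C/\Lambda.\tag{D.4}$$

Set $\phi=\phi_0-Bb$ with $B=1/8+\sup_{z\ne0}\|\nabla^p\phi_0(z)\|/p!$. Where (D.3) applies, use $\Theta\ge0$. Elsewhere, use $\Theta=1$ and the choice of $B$. In both regions, (D.4) gives

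$$\nabla^p\phi(z)[u]^p\le-p!/8+BC/\Lambda.$$

For a large constant $\Lambda$, this is at most $-p!/16$. This proves (H1)–(H3).

**Step 4: The cone is rarely hit.** Fix $z=(Z,w)\ne0$. By (D.2), membership in $\mathcal K$ requires $Z\ne0$ and $X:=\|Za\|^2/\|Z\|_F^2\ge c$. In an eigenbasis of $Z$, the variable $X$ is a fixed convex combination of the $a_i^2$. The even moments of $\sqrt k\,a_1$ are at most those of a standard Gaussian. By convexity,

$$\mathbb E\,e^{kX/4}\le\mathbb E\,e^{ka_1^2/4}\le\sqrt2.$$

Markov's inequality gives (H4). □

## E Proof of Proposition 3.3

**Step 1: Truncation.** We have $\bar\phi=\phi$ on $3\mathbb B^n$. By (H1), $\bar\phi\ge-C$ and

$$\|\nabla^j\bar\phi(z)\|\le C\min\{\|z\|,1\}^{p-j},\qquad1\le j\le p,\ z\ne0.\tag{E.1}$$

The radial derivative of $\bar\phi$ is $\chi_1'(\|z\|)\phi(z/\|z\|)+\chi_2'(\|z\|)$. Using the first term when $\|z\|\le4$ and the second otherwise, we get

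$$\|\nabla\bar\phi(z)\|\ge\gamma\min\{\|z\|,1\}^{p-1}\qquad\text{whenever }\phi(z)\ge\gamma\|z\|^p.\tag{E.2}$$

**Step 2: The change of variables.** Assume $\eta\le1/10$, so that $\|o-o_k\|\le8^{-k}/7$. Write $\xi_k(x)=\zeta(64^k\|x-o_k\|^2)$. Near a point $x$, this cutoff is identically $1$ if $8^k\|x-o\|<1/4$. It is identically $0$ if $8^k\|x-o\|>2$. At most two indices fall between these cases. Therefore

$$E(x):=\Phi(x)-(x-o)=\sum_k(1-\xi_k(x))v_k$$

satisfies, for $x\ne o$ and $1\le j\le p$,

$$\|E(x)\|\le5\eta\rho(x),\qquad\|\nabla^jE(x)\|\le C\eta\rho(x)^{1-j}.$$

In particular, $\min\{\|\Phi(x)\|,1\}$ lies between $\rho(x)/2$ and $2\rho(x)$. Moreover, $\|\Phi(x)\|<3$ when $\|x-o\|<2$.

Expand $\nabla^j(\bar\phi\circ\Phi)$ by the chain rule. By (E.1), each term containing $\nabla^i\bar\phi$ and at least one derivative of $E$ has norm at most $C\eta\rho^{p-i}\rho^{i-j}$. Hence

$$\big\|\nabla^j(\bar\phi\circ\Phi)(x)-(\nabla^j\bar\phi)(\Phi(x))\big\|\le C\eta\rho(x)^{p-j}.\tag{E.3}$$

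Take $\eta=c\gamma$ with $c$ small, and take $C_0$ large. Combined with (E.3), the bound (E.1) gives (T1), condition (H2) gives (T2), and (H3) with (E.2) gives (T3). The trap parameter is $c\gamma$.

The function $g$ and its derivatives of order below $p$ tend to zero at $o$. Thus $g\in C^{p-1}$, and $\nabla^{p-1}g$ is $1$-Lipschitz. Finally, $\|\Phi(0)\|\le1$, so $g(0)-\inf g\le C/C_0\le1$.

**Step 3: The center is never queried.** Run the algorithm on $g_0:=C_0^{-1}\bar\phi_0\circ\Phi$. Let $x_1,\dots,x_N$ be its queries and $x_{N+1}$ its output. Let $g_0^K$ be the function obtained by setting $v_k=0$ for $k>K$. Near any fixed $x\ne o$, it agrees with $g_0$ for all large $K$.

Suppose that $t$ is the first index with $x_t=o$. By locality, for all large $K$, the point $x_t$ is also the $t$-th point of the run on $g_0^K$. That point depends only on the algorithm's seed and on $v_0,\dots,v_K$. Given these, $o$ has a density. A countable union over $t$ and $K$ shows that, almost surely, no $x_t$ equals $o$.

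**Step 4: Coupling.** The points $\Phi(x_t)$ are thus almost surely nonzero, and they are independent of $(\phi,u,\mathcal K)$. By (H4), with probability at least $1-(N+1)\pi$, none of the $x_t$ lies in $\mathcal E$. The set $\mathcal E$ is closed, and $g=g_0$ outside it. On this event the runs on $g$ and $g_0$ coincide, so the output lies outside $\mathcal E$. □

## F Proofs of the Oracle Lower Bounds

### F.1 Proof of Theorem 4.1

Take a hidden family and put $h=L\phi/C_1$, where $C_1$ is the bound in (H1). The derivative condition holds if $\gamma\ge C_1\varepsilon/L$. For even $p$, this follows from $L/\varepsilon\ge C$. For odd $p$, it holds with $\theta=C(\varepsilon/L)^{1/(p+1)}$, which is at most $1/5$ when $L/\varepsilon$ is large.

At the origin, the oracle returns zeros for both $\phi$ and $\phi_0$. Run the algorithm on $L\phi_0/C_1$. With probability at least $1-(N+1)\pi$, its queries and its output avoid $\mathcal K\setminus\{0\}$. On this event the run on $h$ is identical, and the output has $h\ge0$ by (H3). Averaging over the family gives a fixed $h$. □

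### F.2 Proof of Theorem 4.2

Let $g$ be the trap of Proposition 3.3, with parameter $\gamma'$. Put

$$A=\min\{L,\Delta\delta^{-p}\},\qquad h(x)=A\delta^pg(x/\delta).$$

Then $h\in\mathcal F_p(L,\Delta)$. A point $x$ is $(\varepsilon,\delta)$-stationary for $h$ exactly when $x/\delta$ is $(1/Q,1)$-stationary for $g$. If $1/Q\le(\gamma'/4)^{p+2}$, then Lemma 3.1 and Proposition 3.3 bound the success probability by $(N+1)\pi$.

For even $p$, the parameter $\gamma'$ is a constant, so $Q\ge C$ suffices. For odd $p$, we have $\gamma'=c\,\theta^{p+1}$. We take $\theta=CQ^{-1/((p+1)(p+2))}$, which is at most $1/5$ for large $Q$. Propositions 3.1 and 3.2 give the stated values of $\pi$. Averaging gives a fixed $h$. □

### F.3 Proof of Corollary 4.1

For part 1, Theorem 2.1 covers $p\le2$. For $p\ge3$, apply Theorem 4.2 with $L=\Delta=\delta=1$ and a small constant $\varepsilon$.

For part 2, (T1) gives $\|\nabla^2h\|\le\ell:=A\delta^{p-2}$. The function $f(x,y)=h(x)-\ell y^2/2$ has all the stated properties, and its primal function is $h$. Its behavior near $(x,y)$ is determined by the behavior of $h$ near $x$, so the coupling of Appendix E is unchanged. □

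## G Proofs for the Lipschitz Hessian Case

### G.1 Proof of Theorem 4.3

Use Proposition 3.1 with $p=3$ and $\theta=1/5$, so that $\pi=2^{-(n-2)}$. Construction 1 gives a $\gamma'$-trap $g$, where $\gamma'$ is an absolute constant. Put

$$R=\delta+\varepsilon_2/\varepsilon_3,\qquad h(x)=\frac{\varepsilon_3R^3}{\gamma'}\,g(x/R).$$

The assumptions give $h\in\mathcal F_3(L,\Delta)$.

Suppose that $x/R\notin\mathcal E$ and $\|\nabla h(x)\|\le\varepsilon_1$, and write $\rho=\rho(x/R)$. By (T3),

$$\varepsilon_3R^2\rho^2\le\varepsilon_1\le c\,\varepsilon_2^2/\varepsilon_3.$$

For $c<\gamma'^2$, this gives $R\rho<\gamma'\varepsilon_2/\varepsilon_3$, and in particular $\rho<1$. By (T1), $\|\nabla^2h(x)\|\le\varepsilon_3R\rho/\gamma'\le\varepsilon_2$, so $S(x)=\mathbb R^n$. By (B.1), every $T\in\partial^3_\delta h(x)$ has $T[u]^3\le-6\varepsilon_3$. Hence (4.1) fails.

Every successful output therefore lies in $R\mathcal E$. Proposition 3.3 and averaging complete the proof. □

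### G.2 Proof of Theorem 4.4

We reduce from the clique problem, using the cubic form of Nesterov (2003). Let a graph have $V$ vertices, edge set $\mathsf E$ and clique number $\omega$. Given $2\le k\le V$, we must decide whether $\omega\ge k$.

Let $z=(a,b)$ have one coordinate for each vertex and each edge, so that $n=V+|\mathsf E|$. Put

$$q(z)=\sum_{\{i,j\}\in\mathsf E}a_ia_jb_{ij}.$$

The theorem of Motzkin & Straus (1965) states that the maximum of $\sum_{\{i,j\}\in\mathsf E}t_it_j$ over the probability simplex is $(1-1/\omega)/2$. Apply the Cauchy–Schwarz inequality in $b$, and note that the maximum of $\|a\|^2\|b\|$ on the unit sphere is $2/(3\sqrt3)$. This gives

$$\max_{\mathbb S^n}q=M_\omega,\qquad M_j:=\sqrt{\tfrac2{27}(1-1/j)}.$$

We have $M_k-M_{k-1}\ge1/(8V^2)$. Put $\gamma=1/(32V^2)$, and compute in polynomial time a rational $M\in[M_{k-1}+\gamma,\,M_k-\gamma]$. Define

$$\phi(z)=M\|z\|^3-q(z),\qquad h=\bar\phi/C_0,$$

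with $\bar\phi$ as in the first step of Construction 1. By polarization, the derivatives of $q$ on $\mathbb S^n$ are bounded by an absolute constant, so $\phi$ satisfies (H1). For a large integer constant $C_0$, Step 1 of Appendix E shows that $h\in\mathcal F_3(1,1)$ and that $h$ and $\nabla h$ are $1$-Lipschitz.

The search problem has rational solutions of polynomial bit length. Indeed, $h$ has a global minimizer in $5\mathbb B^n$. By Lemma 2.1, every point within distance $\varepsilon$ of it is $(\varepsilon,1)$-stationary.

Let $\mathcal E=\{z:\phi(z)<\gamma\|z\|^3\}$. We distinguish two cases.

(1) If $\omega<k$, then $\mathcal E$ is empty.

(2) If $\omega\ge k$, some $u\in\mathbb S^n$ has $\phi(u)\le-\gamma$. Lemma 3.2, applied to $\phi/M$, gives (H2). By (E.1) and (E.2), the function $h$ is a $(\gamma/C_0)$-trap with $o=0$ and exit set $\mathcal E$. Since $n\ge V$, we have $\varepsilon:=cn^{-10}\le(\gamma/(4C_0))^5$ for a small constant $c$. By Lemma 3.1, every $(\varepsilon,1)$-stationary point lies in $\mathcal E$.

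Thus, for any stationary point $x$, we have $\omega\ge k$ exactly when $q(x)>(M-\gamma)\|x\|^3$. For rational $x$, this is decided in polynomial time by checking signs and squaring. □
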